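\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\calN}{\mathcal N}
\newcommand{\calE}{\mathcal E}
\newcommand{\calA}{\mathcal A}
\newcommand{\tO}{\widetilde O}
\newcommand{\up}{\overline\phi}
\newcommand{\lo}{\underline\phi}
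\numberwithin{equation}{section}
\title{Sharp Oracle--Regret Tradeoffs for Moving Comparators in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many linear optimization calls are needed to compete with a moving comparator in online convex optimization over an unknown body in $\R^d$, for every fixed $d\ge2$. The characterization covers every total budget, every per-round cap, and every path length between one and $T$ diameters. Its oracle term is the minimum of $d-1$ explicit power laws. When the comparator travels a constant number of diameters, the optimal $O(\sqrt T)$ dynamic regret takes $\widetilde\Theta(T^{1/2-2^{-d}})$ calls in total. Regret $O(\sqrt T)$ on every interval takes $\widetilde\Theta(T^{1/2-1/(d+1)})$ calls. Earlier methods with either guarantee use at least order $T$ calls. Our learners are deterministic and make at most one call per round. The lower bounds hold for randomized learners and linear losses, and both characterizations remain valid for a projection oracle. The exponent $2^{-d}$ comes from a geometric theorem proved along the way: the convex hull of a unit-length curve in $\R^d$ can be approximated within $\eps$ using $O(\eps^{-1+2^{1-d}})$ vertices, and this order is optimal.
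\end{abstract}

\section{Introduction}
Dynamic regret measures an online learner against a comparator that may move. Suppose the losses are convex and $G$-Lipschitz, the feasible set has diameter $D$, and the comparator travels a distance at most $PD$, where $1\le P\le T$. Gradient descent with a projection in every round has regret $O(GD\sqrt{TP})$, which is optimal \citep{zinkevich,zhang}. Projection-free methods replace projections by linear optimization and obtain $O(GDT^{3/4}P^{1/4})$ from a nearly linear number of calls \citep{wang}.

\citet{aggarwal} studies a model in which the learner has $Q$ calls in total and $B$ per round, may store all replies and compute freely with them, and must be feasible on every consistent body. With $q=1+\min\{Q,BT\}$, the dimension-free minimax \emph{static} regret is $\Theta(GD\max\{\sqrt T,Tq^{-1/4}\})$. In that lower bound, stored replies lose their value because each phase opens new coordinates, so the dimension grows with the budget.

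In a fixed space this mechanism is unavailable. However, a moving comparator can keep reaching parts of the boundary that the stored replies do not describe. We ask how many calls this forces. For average regret $GD\eps$ there are two natural guesses. Approximating the entire body takes $\eps^{-(d-1)/2}$ points, and placing points at spacing $\eps D$ along the comparator's path takes $P/\eps$. The answer can be polynomially smaller than both, even though the learner never sees the path. Up to logarithms it is
\begin{equation}\label{eq:N}
 \calN(\eps,P)=\min_{0\le j\le d-2}\calN_j(\eps,P),\qquad
 \calN_j(\eps,P)=(P/\eps)^{1-2^{-j}}\,\eps^{-(d-1-j)/2^{j+1}} .
\end{equation}
Equivalently, the minimax dynamic regret is $\widetilde\Theta\big(GD(\sqrt{TP}+T\calE(q,P))\big)$, where
\begin{equation}\label{eq:E}
 \calE(q,P)=\min_{0\le j\le d-2}\left(\frac{P^{2^j-1}}{q^{2^j}}\right)^{2/(2^{j+1}+d-3-j)}
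\end{equation}
is the inverse of $\eps\mapsto\calN(\eps,P)$.

\paragraph{Technical novelty: how much boundary a short path can see.}
We cover the boundary by ellipsoidal cells on which it is flat up to $\eps$. A path crosses a thin cell quickly, but a thin cell consumes curvature, of which every ball contains a bounded amount. One determinant integral expresses this constraint at all scales. Applying it at radii $\eps k,\eps k^2,\eps k^4,\ldots$ controls one axis of the cells at a time. A lattice on a paraboloid with these same spacings shows that the count is sharp.

\paragraph{Technical novelty: confining the calls without knowing the path.}
The geometric count is useful only if the learner explores a set that is as small as a curve at each of these radii. We show that a bounded number of candidate points, replaced only $O(\log^2T)$ times, can match the best fixed point for a sequence of convex costs. We apply this recursively, taking the cost of a candidate to be the loss of the best path that stays near it. The result is a tree of shrinking regions that competes with all paths and has few nodes at each radius.

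\paragraph{Contributions.}
\begin{enumerate}
\item Theorem~\ref{thm:dyn} characterizes dynamic regret under joint budgets. Corollaries~\ref{cor:target}--\ref{cor:unknown} give the cost of the optimal rate, the extension to projection oracles, and adaptation to an unknown path length.
\item Corollary~\ref{cor:curve} gives the optimal number of vertices for approximating the convex hull of a curve, with no logarithmic gap.
\item Theorem~\ref{thm:ad} characterizes adaptive regret, whose oracle term is $Tq^{-(d+1)/(d-1)}$.
\end{enumerate}
These are statements about oracle complexity in fixed dimension. Constants and powers of logarithms depend on $d$, and we do not claim efficient computation between calls.

\section{Related work}
\paragraph{Oracle budgets for static regret.}
The closest work is \citet{aggarwal}, whose model and feasibility argument we use. \citet{weibel} prove the dimension-free $T^{3/4}$ lower bound for linear losses, as does \citet{sinha} for deterministic learners. These three constructions need growing dimension. For oblivious linear losses, the lazy leader of \citet{kalai} has $O(\sqrt T)$ static regret with $O(\sqrt T)$ expected calls in fixed dimension.

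\paragraph{Moving comparators.}
Adaptive regret is due to \citet{seshadhri}. \citet{kretzu} and \citet{wang} give the projection-free guarantees in Table~\ref{tab}. In fixed dimension, cutting planes replace a projection by polylogarithmically many linear calls; see \citet{garber} and \citet{hazanhu} for online versions. This recovers the guarantees of gradient descent with $\tO(T)$ calls. \citet{halbey} reuse stored replies to minimize one fixed function with logarithmically many calls. We know of no earlier sublinear budget for optimal dynamic or adaptive regret on general bodies in every fixed dimension, and no matching lower bound.

\paragraph{Proof ingredients.}
The bound $\eps^{-(d-1)/2}$ for a whole body is due to \citet{dudley} and \citet{bronshteyn}. Counting anisotropic boundary cells through primal and dual volumes appears in \citet{arya}. We construct cells from a logarithmic Laplace transform. The stability of its Hessian is the self-concordance used by \citet{bubeck}, and integrating its Hessian determinant follows \citet{klartag}. Determinant doubling is the barycentric spanner technique of \citet{awerbuch}. Our selector combines continuous exponential weights \citep{cover} with weak nets for convex sets \citep{alon}. The advantage of keeping the best of a few probes is also exploited by \citet{bhaskara}. The multiscale count, the recursion that realizes it online, and the resulting rates are new to our knowledge.

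\begin{table}[t]
\centering\small
\caption{Regret divided by $GD$, and total linear optimization calls.}\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Notion & Regret & Calls & Dimension\\
\midrule
\citet{aggarwal} & Static & $\Theta(\sqrt T+Tq^{-1/4})$ & $q-1$ & Unbounded\\
\citet{kretzu} & Adaptive & $O(T^{3/4})$ & $O(T)$ & Any\\
\citet{wang} & Dynamic & $O(T^{3/4}P^{1/4})$ & $\tO(T)$ & Any\\
Simulated projections & Dynamic & $O(\sqrt{TP})$ & $\tO(T)$ & Fixed\\
Simulated projections & Adaptive & $O(\sqrt T)$ & $\tO(T)$ & Fixed\\
\midrule
Theorem~\ref{thm:dyn} & Dynamic & $\widetilde\Theta(\sqrt{TP}+T\calE(q,P))$ & $q-1$ & Fixed\\
Corollary~\ref{cor:target} & Dynamic, $P=1$ & $O(\sqrt T)$ & $\widetilde\Theta(T^{1/2-2^{-d}})$ & Fixed\\
Theorem~\ref{thm:ad} & Adaptive & $\widetilde\Theta(\sqrt T+Tq^{-\frac{d+1}{d-1}})$ & $q-1$ & Fixed\\
\bottomrule
\end{tabular}
\end{table}

\section{Model and preliminaries}
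\subsection{Protocol and oracle access}
Fix $d\ge2$ and put $m=d-1$. The learner receives $T,G,D$, the budgets, and a ball contained in an unknown compact convex set $K\subset\R^d$ of diameter at most $D$. A fixed measurable oracle maps each $v\in\R^d$ to a minimizer of $\ip v\cdot$ over $K$. In round $t$ the learner plays $x_t$, after which a convex $G$-Lipschitz loss $f_t:\R^d\to\R$ is revealed. Our learners use one subgradient $g_t\in\partial f_t(x_t)$. Our lower bounds allow access to all of $f_t$.

\begin{definition}[Admissibility, after \citealp{aggarwal}]
A possibly randomized learner is admissible if, for every body, exact oracle, and loss sequence consistent with its input, it almost surely plays only points of the body, makes at most $Q$ calls, and makes at most $B$ calls in each round. Here $Q\ge0$ is an integer and $B\in\{1,2,\ldots,\infty\}$.
\end{definition}
Write $Q_*=\min\{Q,BT\}$ and $q=Q_*+1$.

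\subsection{Minimax regret and log-concave estimates}
For a sequence $u$, let $\len(u)=\sum_t\norm{u_{t+1}-u_t}$. Unmarked norms are Euclidean. Dynamic and adaptive regret are, respectively,
\[
 \max_{u\in K^T:\ \len(u)\le PD}\ \sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),
 \qquad
 \max_{I}\ \max_{u\in K}\ \sum_{t\in I}\big(f_t(x_t)-f_t(u)\big),
\]
where $I$ ranges over intervals of rounds. Let $\mathcal R_{\rm dyn}$ and $\mathcal R_{\rm ad}$ be their minimax expected values over admissible learners and instances in $\R^d$ with oblivious losses. The learner knows $P$, except in Corollary~\ref{cor:unknown}.

The symbols $O,\Omega,\Theta$ hide constants depending only on $d$. A tilde also hides a power of $\log(3T)$ depending only on $d$. In proofs we take $G=D=1$. For upper bounds we center the supplied ball at the origin, so $0\in K\subseteq\Ball$, where $\Ball$ is the closed unit ball. We write $h_A(w)=\max_{x\in A}\ip wx$, and $\dist_1$ denotes $\ell_1$ distance.

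Let $\xi$ have a log-concave density $p$ on $\R^n$, $n\le d$, with covariance $\Sigma$. We use three standard facts; see \citet[Section~5]{lovasz} and \citet{grunbaum}.
\begin{itemize}
\item[(F1)] $\norm p_\infty\sqrt{\det\Sigma}=\Theta(1)$.
\item[(F2)] If $Y=\ip a{\xi-\E\xi}$ has variance $\sigma^2$, then $\Prob\{|Y|>s\sigma\}\le e^{1-s}$ for all $s\ge0$.
\item[(F3)] Every closed halfspace containing $\E\xi$ has probability at least $1/e$.
\end{itemize}
Integrating (F2) gives $\E Y^4\le81\sigma^4$, so H\"older's inequality gives $\E Y_+=\E|Y|/2\ge\sigma/18$. The Paley--Zygmund inequality and (F2) then give absolute constants $c_0,C_0>0$ with
\begin{equation}\label{eq:moments}
 \Prob\{Y\ge c_0\sigma\}\ge c_0,\qquad
 \E(e^{|Y|}-1)^2\le C_0\sigma^2\quad\text{when }\sigma\le1/4.
\end{equation}
Finally, for $P,q,A\ge1$, inspection of \eqref{eq:N}--\eqref{eq:E} shows
\begin{equation}\label{eq:elementary}
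 q^{-2}\le\calE(q,P)\le1,\qquad \calE(q/A,P)\le A^2\calE(q,P),\qquad
 \calN\le\calN_{m-1}\le\calN_m=(P/\eps)^{1-2^{-m}}.
\end{equation}

\section{Sharp dynamic regret under joint budgets}
\begin{theorem}[Dynamic-regret characterization]\label{thm:dyn}
For each $d\ge2$ there are $c_d,C_d>0$ such that, for all $T,Q,B$ and $1\le P\le T$,
\[
 c_d\Big(\sqrt{TP}+T\calE(q,P)\Big)\le\frac{\mathcal R_{\rm dyn}}{GD}
 \le C_d\Big(\sqrt{TP}+T\calE(q,P)\log^{C_d}(3T)\Big).
\]
The upper bound is achieved on every loss sequence, including adaptively chosen ones, by a deterministic learner making at most one call per round. The lower bound uses linear losses.
\end{theorem}

\begin{remark}[The first three dimensions]
For $d=2,3,4$, the function $\calE(q,P)$ is, respectively,
\[
 q^{-2},\qquad \min\{q^{-1},\,P^{2/3}q^{-4/3}\},\qquad
 \min\{q^{-2/3},\,P^{1/2}q^{-1},\,P^{6/7}q^{-8/7}\}.
\]
The first term corresponds to learning the whole body. Each further term uses one more level of localization around the comparator.
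\end{remark}

\subsection{Achievability: flat cells and a tree of regions}
We first reduce the problem to maintaining a good hull of replies. We then bound the calls needed to describe $K$ on a set that is small at several scales, and finally construct such a set online.

\paragraph{Gradient descent on the known hull.}
Let $K^-$ be the convex hull of the origin and the replies so far. Let $K^+$ be the intersection of $\Ball$ with the supporting halfspaces certified by these replies. Then $K^-\subseteq K\subseteq K^+$. A subscript $t$ denotes their values when $x_t$ is played. Starting from $x_1=0$, set
\begin{equation}\label{eq:ogd}
 x_{t+1}=\Pi_{K_t^-}(x_t-\eta g_t),\qquad
 r_t=g_t+\frac{x_{t+1}-x_t}{\eta},\qquad
 \ell_t=\min_{x\in K_t^-}\ip{r_t}x .
\end{equation}
The Euclidean projection $\Pi$ is onto a known polytope. It uses no calls and always gives a feasible point.

\begin{lemma}[Reduction to residuals]\label{lem:ogd}
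We have $\norm{r_t}\le1$. For every interval $I$ and sequence $(u_t)_{t\in I}$ in $K$,
\[
 \sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)\le\frac{1+2\len(u)}{2\eta}+\frac{\eta|I|}2
 +\sum_{t\in I}\big(\ell_t-\ip{r_t}{u_t}\big).
\]
\end{lemma}
\begin{proof}
The number $\eta\norm{r_t}$ is the distance from $x_t-\eta g_t$ to $K_t^-$. It is at most $\eta$ because $x_t\in K_t^-$. Optimality of the projection gives $\ell_t=\ip{r_t}{x_{t+1}}$. Expanding squares,
\begin{align*}
 \ip{g_t}{x_t-u_t}={}&\ell_t-\ip{r_t}{u_t}+\frac{\norm{x_t-u_t}^2-\norm{x_{t+1}-u_t}^2}{2\eta}\\
 &+\ip{g_t}{x_t-x_{t+1}}-\frac{\norm{x_t-x_{t+1}}^2}{2\eta}.
\end{align*}
The second line is at most $\eta/2$. Sum over $I$, using convexity of the losses and
$\norm{x_{t+1}-u_{t+1}}^2-\norm{x_{t+1}-u_t}^2\le2\norm{u_{t+1}-u_t}$.
\end{proof}

Call a point $x$ \emph{$\delta$-resolved} if $\dist_1(x,K^-)\le\dist_1(x,K^+)+\delta$. Further calls preserve this property. After round $t$ the learner knows the convex function
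\[
 \hat f_t(x)=\ip{r_t}x+\dist_1(x,K_t^+).
\]
Since $\norm{r_t}_\infty\le1$,
\begin{equation}\label{eq:surrogate}
 \hat f_t(u)=\ip{r_t}u\quad\text{for }u\in K,\qquad
 \ell_t\le\hat f_t(x)+\delta\quad\text{if $x$ is $\delta$-resolved in round $t$}.
\end{equation}

\paragraph{Counting flat cells.}
A \emph{chart} is a pair $(i,s)\in\{1,\ldots,d\}\times\{-1,1\}$. For $\nu\in[-1,1]^m$, let $\tilde\nu\in\R^d$ be $\nu$ with $s$ inserted in position $i$. For a nonempty compact convex set $A$, define on $\R^m$
\begin{equation}\label{eq:chart}
 \phi_A(y)=\max_{\nu\in[-1,1]^m}\big\{\ip\nu y-h_A(\tilde\nu)\big\}
 =\min_{v\in A}\big\{\norm{y-v_{-i}}_1-sv_i\big\}.
\end{equation}
Here $v_{-i}$ omits coordinate $i$, and the equality is the minimax theorem. The function $\phi_A$ is convex and $1$-Lipschitz in $\ell_1$. Since $\dist_1(x,A)=\max_{\norm w_\infty\le1}\{\ip wx-h_A(w)\}$, homogeneity in $w$ gives
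\begin{equation}\label{eq:distance}
 \dist_1(x,A)=\max\Big\{0,\ \max_{(i,s)}\big(sx_i+\phi_A^{(i,s)}(x_{-i})\big)\Big\}.
\end{equation}
It is therefore enough to approximate $2d$ convex functions of $m$ variables. For $k\ge1$, put
\[
 \rho_j=k^{2^j},\qquad\text{so that}\qquad \rho_0\rho_1\cdots\rho_{j-1}=\rho_j/k .
\]

\begin{lemma}[Multiscale cell count]\label{lem:cells}
Fix a chart, $0<\tau\le1$, $k\ge1$, and an integer $0\le J\le m$. Let $Y$ be a subset of the unit ball of $\R^m$ that, for each $0\le j<J$, is covered by $M_j$ balls of radius $\rho_j\tau$. Then $Y$ is covered by
\begin{equation}\label{eq:count}
 O\Big(\sum_{j<J}M_j\frac{\rho_j}k+\frac{\rho_J}k\,\tau^{-(m-J)/2}\Big)
\end{equation}
cells $y+E$, where $E$ is an origin-centered ellipsoid and $\phi_K$ is within $C_1\tau$ of an affine function on $y+2E$. The constant $C_1$ depends only on $d$.
\end{lemma}
\begin{proof}
Dilate $K$ and $Y$ by $1/\tau$. The target error becomes $O(1)$, the covering balls have radii $\rho_j$, and $Y$ lies in a ball of radius $1/\tau$.

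\emph{The cells.} Define
\[
 \Lambda(y)=\log\int_{[-1,1]^m}e^{\ip\nu y-h_K(\tilde\nu)}\,d\nu,\qquad
 p_y(\nu)=e^{\ip\nu y-h_K(\tilde\nu)-\Lambda(y)} .
\]
The density $p_y$ on the cube is log-concave. Its mean is $\nabla\Lambda(y)$, its covariance is $H(y)=\nabla^2\Lambda(y)\succ0$, and its third central moments are the third derivatives of $\Lambda$. Write $\norm z_y^2=z^\top H(y)z$. Cauchy--Schwarz and the fourth-moment bound give
\[
 |\nabla^3\Lambda(y)[a,a,z]|\le9\norm a_y^2\norm z_y.
\]
Suppose $0<\norm z_y\le1/40$. Taking $a=z$ shows that $1/\norm z_{y+tz}$ has derivative at most $9/2$ in absolute value. Thus $\norm z_{y+tz}\le1/35$ for $t\in[0,1]$. For any $a\ne0$, the derivative of $\log\norm a_{y+tz}^2$ is then at most $9/35<\log2$ in absolute value. With $E(y)=\{z:\norm z_y\le1/80\}$, we obtain
\begin{equation}\label{eq:stable}
 \tfrac12H(y)\preceq H(y')\preceq2H(y)\qquad\text{for }y'\in y+2E(y).
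\end{equation}
By (F1),
\[
 \phi_K(y)=\Lambda(y)+\log\norm{p_y}_\infty=\Lambda(y)-\tfrac12\log\det H(y)+O(1).
\]
On $y+2E(y)$, \eqref{eq:stable} shows that $\Lambda$ is within $O(1)$ of its tangent at $y$ and that $\log\det H$ varies by $O(1)$. Hence $\phi_K$ is within $O(1)$ of an affine function there.

Choose a maximal family of points $y_n\in Y$ for which the sets $y_n+\frac14E(y_n)$ are disjoint. For each $y\in Y$, the set $y+\frac14E(y)$ meets some $y_n+\frac14E(y_n)$. Applying \eqref{eq:stable} twice at a common point gives $E(y)\subseteq2E(y_n)$, so $y\in y_n+E(y_n)$. It remains to count the $y_n$.

\emph{Curvature in a ball.} Let $a_{n,1}\le\cdots\le a_{n,m}$ be the semiaxes of $\frac14E(y_n)$. The eigenvalues of $H(y_n)$ are $(320a_{n,l})^{-2}$. Fix a center $b$ and a radius $R\ge1$. The map
\[
 y\longmapsto\nabla\Lambda(y)+(y-b)/R
\]
is injective, being the gradient of a strictly convex function. On $\{\norm{y-b}\le2R\}$ its values have norm at most $\sqrt m+2$. Changing variables gives
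\[
 \int_{\norm{y-b}\le2R}\det\big(H(y)+R^{-1}\mathrm{Id}\big)\,dy=O(1).
\]
For each $y_n$ within distance $R$ of $b$, truncate the semiaxes of $y_n+\frac14E(y_n)$ at $R$. The resulting ellipsoids are disjoint and lie in the domain of integration. By \eqref{eq:stable},
\begin{equation}\label{eq:curvature}
 \sum_{n:\ \norm{y_n-b}\le R}\ \prod_{l=1}^m\chi_R(a_{n,l})=O(1),\qquad
 \chi_R(a)=\min\{a,R\}\Big(\frac1{a^2}+\frac1R\Big).
\end{equation}
If $a\ge R$, then $\chi_R(a)\ge1$. Otherwise $\chi_R(a)=1/a+a/R$. In both cases $\chi_R(a)\ge R^{-1/2}$, and $\chi_R(a)\ge1/\rho$ whenever $\rho\ge\max\{a,1\}$.

\emph{One axis at a time.} The \emph{type} of $y_n$ is the least $j<J$ with $a_{n,j+1}\ge\rho_j$, or $J$ if there is no such $j$. For a point of type $j$, the first $j$ factors in \eqref{eq:curvature} have product at least $1/(\rho_0\cdots\rho_{j-1})=k/\rho_j$.

If $j<J$, take $R=\rho_j$. All remaining factors are at least one, so each of the $M_j$ covering balls contains $O(\rho_j/k)$ points of type $j$. For type $J$, take the ball of radius $R=1/\tau$ containing $Y$. Each remaining factor is at least $\sqrt\tau$, so there are $O((\rho_J/k)\tau^{-(m-J)/2})$ such points. Adding the counts proves \eqref{eq:count}.
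\end{proof}

\paragraph{Paying for a cell with oracle calls.}
The cells depend on the unknown body. The next procedure never computes them; they enter only its analysis.

\begin{proposition}[Online resolution]\label{prop:resolve}
Fix $0<\delta\le4$. A deterministic procedure receives compact convex subsets of $\Ball$ one at a time, and makes every point of each set $\delta$-resolved before receiving the next. Suppose $k\ge1$, $0\le J\le m$, and the union of the sets is covered by $M_j$ balls of radius $d\rho_j\delta$ for each $j<J$. Then the number of calls is
\[
 O\bigg(\log^2\frac{12}\delta\cdot\Big(\sum_{j<J}M_j\frac{\rho_j}k+\frac{\rho_J}k\,\delta^{-(m-J)/2}\Big)\bigg).
\]
The sets may depend on earlier replies, and other calls may be made between requests.
\end{proposition}
\begin{proof}
Put $\tau=\delta/(8C_1+24m)$, so $\tau\le\delta/24<1$. Work in one chart and write $\phi=\phi_K$, $\up=\phi_{K^-}$, and $\lo=\phi_{K^+}$. The last two functions are known and satisfy $\lo\le\phi\le\up$. Calls can only decrease $\up$ and increase $\lo$. By \eqref{eq:distance}, it suffices to ensure $\up-\lo\le\delta$ on the coordinate projection of each requested set, in every chart.

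\emph{Evaluating one point.} For $\norm y=O(1)$, we enforce $\up(y)-\lo(y)\le\tau$ as follows. While this fails, the convex set
\[
 Z=\big\{\nu\in[-1,1]^m:\ \ip\nu y-h_{K^-}(\tilde\nu)>\lo(y)+\tau/2\big\}
\]
has volume $\Omega(\tau^m)$, because its defining function is $O(1)$-Lipschitz in $\nu$. Let $\nu$ be its centroid and query $-\tilde\nu$. After the call,
\begin{equation}\label{eq:call}
 h_{K^+}(\tilde\nu)\le h_{K^-}(\tilde\nu)+\tau/2;
\end{equation}
in fact the two support values agree. The new $Z$ is therefore a convex subset of the old one that omits the old centroid. By (F3), its volume is at most $1-1/e$ times the old volume. An evaluation thus takes $O(\log(12/\delta))$ calls.

\emph{Testing a direction.} Fix $y$ in the unit ball. To test $z\in\R^m$, evaluate $y$, $y+z$, and $y-z$, and accept if
\begin{equation}\label{eq:test}
 \up(y+z)+\up(y-z)-2\lo(y)+\tau\norm z\le\delta .
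\end{equation}
The left side lies between $\omega(z)$ and $\omega(z)+4\tau$, where
\[
 \omega(z)=\phi(y+z)+\phi(y-z)-2\phi(y)+\tau\norm z
\]
is convex and even, with $\omega(0)=0$. So $\omega(z)\le3\delta/4$ implies acceptance. Acceptance implies $\omega(z)\le\delta$ and hence $\norm z=O(1)$.

\emph{Refining at $y$.} Start with the matrix $A=\tau\,\mathrm{Id}$ and test its columns. They are accepted because $\omega(\tau e_l)\le3\tau$. Next test $A\xi$ for all $\xi\in\frac1m\mathbb Z^m$ with $2\le\norm\xi_\infty\le4$. If some $A\xi$ is accepted, put it in place of a column $l$ with $|\xi_l|\ge2$, and repeat. Each replacement at least doubles $|\det A|$, and all columns have norm $O(1)$. The refinement ends after $O(\log^2(12/\delta))$ calls.

At termination,
\begin{equation}\label{eq:round}
 \{z:\omega(z)\le\delta/2\}\subseteq A[-6,6]^m .
\end{equation}
Otherwise some $\zeta$ with $\norm\zeta_\infty=6$ has $\omega(A\zeta)\le\delta/2$. The grid point $\xi$ nearest to $\zeta/2$ satisfies $2\le\norm\xi_\infty\le4$ and $\norm{2\xi-\zeta}_1\le1$. All columns of $A$ were accepted, so
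\[
 \omega(A\xi)\le\tfrac12\omega(A\zeta)+\tfrac12\omega(A(2\xi-\zeta))\le3\delta/4,
\]
contradicting termination.

Let $\psi$ be an affine minorant of $\lo$ that agrees with it at $y$. For each column $z$ of $A$, the two nonnegative numbers $(\up-\psi)(y\pm z)$ sum to at most $\delta$, by \eqref{eq:test}. By convexity, $\up-\lo\le\up-\psi\le\delta$ on the convex hull of these $2m$ points. Together with \eqref{eq:round}, this yields
\begin{equation}\label{eq:certified}
 \up(y')-\lo(y')\le\delta\qquad\text{whenever }\omega\big(6m(y'-y)\big)\le\delta/2 .
\end{equation}

\emph{Counting refinements.} While the projection of the current set has a point with $\up-\lo>\delta$, refine at such a point. Apply Lemma~\ref{lem:cells} to the projection of the union of the requests so far. Each ball of radius $d\rho_j\delta$ is covered by $O(1)$ balls of radius $\rho_j\tau$.

Suppose refinements occur at $y$ and later at $y'$, both in one cell $b+E$. If $z=6m(y'-y)$ belonged to $E$, then $y\pm z\in b+2E$ and $\norm z\le12m$. This would give
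\[
 \omega(z)\le4C_1\tau+12m\tau=\delta/2,
\]
and \eqref{eq:certified} would exclude the later refinement. The refinement points in a cell are therefore $1/(6m)$-separated in the norm with unit ball $E$. There are at most $(12m+1)^m$ of them. This proves termination and the stated bound.
\end{proof}

\paragraph{Selecting a few candidates.}
A \emph{selector} operates on a known convex body $X\subset\R^d$ for at most $T$ rounds, which it divides into consecutive epochs. It begins each epoch by naming a finite set $S\subset X$. After each round it sees a convex function $V_I:X\to\R$, where $I$ is the elapsed part of the epoch, and decides whether to close the epoch. We assume $V_\emptyset=0$ and that one round changes the function by at most $b=5+\sqrt d$ in supremum norm. The increments need not be convex, and the functions may depend on the selector's choices.

\begin{lemma}[Selector]\label{lem:selector}
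There is a deterministic selector with $|S|=O(1)$ in each epoch and $O(\log^2(3T))$ epochs. At every time, its epochs $I_1,I_2,\ldots$, including an unfinished one, and its sets $S_1,S_2,\ldots$ satisfy
\[
 \sum_i\min_{x\in S_i}V_{I_i}(x)\le\inf_{u\in X}\sum_iV_{I_i}(u)+O(\log(3T)).
\]
\end{lemma}
\begin{proof}
\emph{The candidates.} Let $\pi$ be a log-concave density on $X$ and let $p>0$ be a small constant. There is a set of $O(1)$ points of $X$ meeting every convex $U\subseteq X$ with $\pi(U)>p$. To see this, choose coordinates in which $\pi$ has mean zero and identity covariance. The ball of radius $\sqrt{2d/p}$ has probability at least $1-p/2$. By (F1), its intersection with $U$ has volume $\Omega(1)$. A convex set with bounded diameter and volume $\Omega(1)$ contains a ball of radius $\Omega(1)$. So a sufficiently fine fixed grid, restricted to that ball and to $X$, suffices. Let $S(\pi)$ consist of these points and the mean $\bar x$ of $\pi$.

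\emph{One epoch.} Let $F$ be bounded and convex on $X$, and nonnegative on $S(\pi)$. Put
\[
 g(F)=\E_\pi(1-e^{-F_+}).
\]
We claim that, for suitable absolute constants $\gamma,p\in(0,1)$,
\begin{equation}\label{eq:gain}
 g(F)\le2\gamma\quad\Longrightarrow\quad\E_\pi e^{-F}\le1-g(F)/2 .
\end{equation}
The mean $\bar x$ is interior to $X$ and $F(\bar x)\ge0$. A subgradient $a$ there gives $F\ge Y:=\ip a{x-\bar x}$. Let $\sigma^2$ be the variance of $Y$. By \eqref{eq:moments}, $g(F)\ge c_0(1-e^{-c_0\sigma})$. For small enough $\gamma$, this gives $\sigma\le1/4$ and $\sigma\le Cg(F)$ with $C$ absolute.

The convex set $\{F<0\}$ misses $S(\pi)$, so it has probability at most $p$. On it, $F_-\le|Y|$. Cauchy--Schwarz and \eqref{eq:moments} give
\[
 \E_\pi(e^{F_-}-1)\le\sqrt{pC_0}\,\sigma\le g(F)/2
\]
for small enough $p$. The identity $e^{-F}=1-(1-e^{-F_+})+(e^{F_-}-1)$ proves \eqref{eq:gain}.

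\emph{The rule.} Put $L=1+d\log(2T)$. Group the epochs into stages of $\lceil6L/\gamma\rceil$ epochs. The first stage has temperature $\mu=2b/\gamma$, and the temperature doubles at each new stage. For an epoch with set $S$, define
\[
 F=\big(V_I-\min_S V_I\big)/\mu .
\]
At the start of an epoch, let $\Phi$ be the sum of the final functions $F$ of the earlier epochs in the stage. Name $S(\pi)$ for $\pi\propto e^{-\Phi}$, and close the epoch as soon as $g(F)\ge\gamma$. One round changes $g(F)$ by at most $2b/\mu\le\gamma$, so \eqref{eq:gain} always applies.

\emph{The guarantee.} Now include the current epoch in $\Phi$. If $n$ epochs of the stage have closed, \eqref{eq:gain} shows that the uniform average of $e^{-\Phi}$ on $X$ is at most $e^{-n\gamma/2}$. Also $|\Phi|\le T$. For any $u\in X$, convexity gives $\Phi\le\Phi(u)+1$ on $u+(X-u)/(2T)$, a set of relative volume $(2T)^{-d}$. Hence
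\[
 \Phi(u)\ge n\gamma/2-L .
\]
The selector's excess cost over $u$ in the stage is $-\mu\Phi(u)$. It is always at most $\mu L$, and it is at most $-2\mu L$ when the stage is complete. Each completed stage thus pays for the largest possible excess of the next. The total excess is at most $2bL/\gamma$. A completed stage requires $2\mu L\le2bT$, so there are $O(\log(3T))$ stages.
\end{proof}

\paragraph{A tree of regions.}
\begin{proposition}[A hull that competes with every path]\label{prop:tree}
Let $0\le J\le m$, $k\ge1$, and $T^{-1/2}\le\eps\le1$. Put $N=k^{2^J-1}\eps^{-(m-J)/2}$ and assume $kN\le T$. A deterministic rule with $\tO(N)$ calls chooses $K_t^\pm$ from $r_1,\ldots,r_{t-1}$ and the oracle replies so that, for every $T'\le T$ and every sequence $u$ in $K$,
\[
 \sum_{t\le T'}\big(\ell_t-\ip{r_t}{u_t}\big)\le\eps T+\frac{4JT}{kN}\len(u)+\tO(N).
\]
\end{proposition}
\begin{proof}
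Put $\lambda=T/(kN)\ge1$. Set $w_j=\lceil\lambda\rho_j\rceil\le2\lambda\rho_j$ for $j<J$, and $w_J=T$. Since $\rho_j\le\rho_J\le kN$, these lengths are nondecreasing. Let $\mathcal D=\{\eps,2\eps,4\eps,\ldots\}$, ending at the first element that is at least two.

\emph{Nodes.} A node has a level $j$, a center $x\in\Ball$, a precision $\delta\in\mathcal D$, and a lifetime of at most $w_j$ consecutive rounds. Its region is
\[
 X_{j,\delta}(x)=\Ball\cap(x+\rho_j\delta\Ball)\quad(j<J),\qquad X_{J,\delta}(x)=\Ball .
\]
For an interval $I$, define
\[
 V_I^{j,\delta}(x)=\delta|I|+\min\Big\{\sum_{t\in I}\hat f_t(u_t)+4j\lambda\len(u):\ u_t\in X_{j,\delta}(x)\text{ for all }t\in I\Big\}.
\]
This function is known at the end of $I$. It is convex in $x\in\Ball$, as a partial minimum of a convex function over a convex set. Appending one round changes it by at most $b$. Indeed, $|\hat f_t|\le1+\sqrt d$ on $\Ball$, $\delta<4$, and a path can be either truncated or extended by repeating its last point.

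The root has level $J$, center zero, and precision $\eps$, and it lives for the whole game. Nodes act as follows.
\begin{enumerate}
\item A node of level zero has its region $\delta$-resolved before its first round. All such nodes with the same $\delta$ share one copy of Proposition~\ref{prop:resolve}.
\item A node of level $j\ge1$ cuts its lifetime into windows of $w_{j-1}$ rounds, the last possibly shorter. In each window, for each $\delta'\in\mathcal D$ with $\delta'\ge\delta$, it runs a selector on its region with the functions $V_I^{j-1,\delta'}$.
\item Each point named by that selector becomes the center of a child of level $j-1$ and precision $\delta'$. The child lives for that epoch.
\end{enumerate}
When a node's lifetime ends, its selectors and descendants stop.

\emph{Calls.} A node of level $j$ creates $\tO(w_j/w_{j-1})$ selectors and children. The depth is at most $m$, so the number of nodes at level $j<J$ is
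\[
 M_j=\tO(T/w_j)=\tO(kN/\rho_j).
\]
The total number of selectors is $\tO(N)$.

Consider a level-zero node of precision $\delta$. Its ancestors have precision at most $\delta$. For $j<J$, its region therefore lies within distance $\sum_{i\le j}\rho_i\delta\le d\rho_j\delta$ of the center of its level-$j$ ancestor, counting the node as its own ancestor. Proposition~\ref{prop:resolve} bounds the calls at precision $\delta$ by
\[
 \tO\Big(\sum_{j<J}M_j\frac{\rho_j}k+\frac{\rho_J}k\,\eps^{-(m-J)/2}\Big)=\tO(N).
\]
There are $O(\log(3T))$ precisions.

\emph{Loss.} We prove by induction on the level that a node $(j,x,\delta)$ with lifetime $I$ satisfies
\begin{equation}\label{eq:node}
 \sum_{t\in I}\ell_t\le V_I^{j,\delta}(x)+e,
\end{equation}
where $e$ is the sum of the error terms of Lemma~\ref{lem:selector} over all selectors in its subtree. At level zero this is \eqref{eq:surrogate}.

For $j\ge1$, let $u$ attain the minimum in $V_I^{j,\delta}(x)$. Fix a window $W$. Let $\bar u$ be the first point of $u$ in $W$, and let $\sigma$ be its path length within $W$. Choose the least $\delta'\ge\delta$ in $\mathcal D$ with $\rho_{j-1}\delta'\ge\min\{\sigma,2\}$. Then $u_t\in X_{j-1,\delta'}(\bar u)$ throughout $W$. Either $\delta'=\delta$ or $\rho_{j-1}\delta'<2\sigma$. Since $|W|\le2\lambda\rho_{j-1}$, both cases give
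\[
 \delta'|W|\le\delta|W|+4\lambda\sigma .
\]
Let $I_i$ be the epochs of the selector for $(W,\delta')$. In each epoch, apply the induction hypothesis to the child with the least value. Then apply Lemma~\ref{lem:selector} with comparator $\bar u$, which belongs to the node's region. Apart from the error terms of this selector and its descendants,
\begin{align*}
 \sum_{t\in W}\ell_t\le\sum_iV_{I_i}^{j-1,\delta'}(\bar u)
 &\le\sum_{t\in W}\hat f_t(u_t)+4(j-1)\lambda\sigma+\delta'|W|\\
 &\le\sum_{t\in W}\hat f_t(u_t)+4j\lambda\sigma+\delta|W|.
\end{align*}
Summing over windows proves \eqref{eq:node}. At the root, $e=\tO(N)$ and every path in $K$ is allowed in the minimum. The first part of \eqref{eq:surrogate} completes the proof.
\end{proof}

\paragraph{Scheduling and parameter choice.}
Whenever calls are pending, the learner makes one call, plays the origin, and discards that round's feedback. It runs \eqref{eq:ogd} and the tree on the remaining rounds. Each discarded round adds at most one to regret. Restricting a comparator to a subsequence does not increase its length.

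Let $A=\tO(1)$, with $A\ge1$, be such that $AN$ bounds both the calls and the last term in Proposition~\ref{prop:tree}. If $Q_*<A$, always play the origin. By \eqref{eq:elementary}, regret is at most $T\le4A^2T\calE(q,P)$.

Otherwise put
\[
 \eps=\max\big\{\sqrt{P/T},\ \calE(Q_*/A,P)\big\}\le1,\qquad N=\calN(\eps,P),\qquad k=\frac{P}{\eps N},
\]
and let $J$ attain the minimum in \eqref{eq:N}. Then $k\ge1$ by \eqref{eq:elementary}, and substitution gives $N=k^{2^J-1}\eps^{-(m-J)/2}$. Moreover, $kN\le\sqrt{TP}\le T$ and $AN\le Q_*$. So Proposition~\ref{prop:tree} applies and both budgets hold.

With $\eta=\sqrt{P/T}$, Lemma~\ref{lem:ogd} bounds regret by
\[
 2\sqrt{TP}+(1+4J)\eps T+2AN .
\]
By \eqref{eq:elementary}, $AN\le A(\sqrt{TP})^{1-2^{-m}}=O(\sqrt{TP})$ and $\calE(Q_*/A,P)\le4A^2\calE(q,P)$. This proves the upper bound of Theorem~\ref{thm:dyn}.

\subsection{Lower bound: disjoint caps along a short path}
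\paragraph{Construction.}
Fix $0<\eps\le1$ and real numbers $1\le s_l\le\eps^{-1/2}$ for $l=1,\ldots,m$. Let
\[
 \calA=\{a\in\mathbb Z^m:\ 0\le a_l<s_l\text{ for all }l\}.
\]
For $a\in\calA$, define
\[
 v_a=\eps\big(s_1a_1,\ldots,s_ma_m,\norm a^2\big),\qquad
 g_a=\Big(-\frac{2a_1}{s_1},\ldots,-\frac{2a_m}{s_m},1\Big),\qquad
 F_a(x)=\ip{g_a}{x-v_a}.
\]
Then $\norm{v_a}=O(1)$, $\norm{g_a}\le2\sqrt d$, and
\begin{equation}\label{eq:separation}
 F_a(v_{a'})=\eps\norm{a-a'}^2\ge\eps\qquad(a'\ne a).
\end{equation}
Supply the ball $C=3d\,e_d+\Ball$. Since $\ip{g_a}{v_a}=-\eps\norm a^2\le0$, every $F_a$ is at least $3d-2\sqrt d\ge\eps$ on $C$. Let
\[
 K=\conv\big(C\cup\{v_a:a\in\calA\}\big),
\]
with any fixed exact oracle. Its diameter and the Lipschitz constants are $O(1)$. We restore the normalization at the end by constant rescalings.

\begin{lemma}[Each visited cap needs a reply]\label{lem:caps}
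Fix a loss sequence and an admissible learner on this instance. Almost surely, for all but at most $Q_*$ indices $a$, every action satisfies $F_a(x_t)\ge\eps/2$.
\end{lemma}
\begin{proof}
Let $U_a=\{x\in K:F_a(x)<\eps/2\}$. Any representation of a point of $U_a$ as a convex combination of $C$ and the points $v_{a'}$ puts weight greater than $1/2$ on $v_a$. The caps $U_a$ are therefore disjoint, and at most $Q_*$ of them contain a reply.

We adapt the indistinguishability argument of \citet{aggarwal}. Each $K_a=K\setminus U_a$ is compact and convex and contains $C$. Give it an oracle that copies the reply for $K$ whenever that reply lies in $K_a$, and otherwise returns the minimum-norm minimizer over $K_a$. This is a fixed measurable exact oracle.

There are finitely many indices. So for almost every seed, the learner is feasible on $K$ and on all the $K_a$, with the given losses. Fix such a seed. If no reply in the run on $K$ belongs to $U_a$, then the run on $K_a$ is identical. Hence all its actions lie in $K_a$.
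\end{proof}

\begin{lemma}[A short tour]\label{lem:tour}
For $P\ge1$ and $0<\eps\le1$, the numbers $s_l$ can be chosen so that
\[
 \calN(\eps,P)\le|\calA|\le2^mP/\eps
\]
and a polygonal path of length at most $3m2^mP$ visits every $v_a$.
\end{lemma}
\begin{proof}
For $k\ge1$, set $s_l=\min\{\rho_{l-1},\eps^{-1/2}\}$ and $S=\prod_ls_l$. The function $k\mapsto kS$ increases continuously from one to infinity. Choose $k$ with $kS=P/\eps$.

Let $J$ be the number of indices $l$ with $\rho_{l-1}\le\eps^{-1/2}$. Then $S=k^{2^J-1}\eps^{-(m-J)/2}$. Eliminating $k$ gives $S=\calN_J(\eps,P)\ge\calN(\eps,P)$, using \eqref{eq:elementary} if $J=m$. The size bounds follow from $S\le|\calA|\le2^mS$.

For every $l$ we have $s_l\le k\,s_1\cdots s_{l-1}$. If no earlier factor is truncated, the right side equals $\rho_{l-1}$. Otherwise it is at least $\eps^{-1/2}$.

Traverse $\calA$ in snake order by unit steps, with the first coordinate changing fastest. At most $2^mS/(s_1\cdots s_{l-1})$ steps change coordinate $l$, and each moves $v_a$ by at most $3\eps s_l$. Their total length is at most $3\cdot2^m\eps kS=3\cdot2^mP$. Sum over $l$.
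\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
It remains to prove the lower bound. The term $\sqrt{TP}$ is standard \citep{zhang}. Take a ball of diameter one centered at zero, with losses $\pm\ip{e_1}x$ whose signs are independent and uniform. Every learner has expected loss zero. Split the horizon into $\lfloor P\rfloor$ nearly equal blocks. Choosing the best point in each block has path length at most $P$ and expected loss $-\Omega(\sqrt{TP})$, by Khintchine's inequality.

For the oracle term, take $\eps=\calE(2q,P)\ge\calE(q,P)/4$ in Lemma~\ref{lem:tour}, so that $|\calA|\ge2q$. If $|\calA|>T$, then $\eps T\le2^mP\le2^m\sqrt{TP}$ and the first bound suffices.

Otherwise follow the tour, presenting each $F_a$ for $\lfloor T/|\calA|\rfloor$ rounds, and use zero losses afterward. The comparator plays $v_a$ during the phase for $a$ and then stays at its last point. Its loss is zero. All losses are nonnegative on $K$, so Lemma~\ref{lem:caps} shows that the learner almost surely loses at least
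\[
 \frac{|\calA|}2\Big\lfloor\frac T{|\calA|}\Big\rfloor\frac\eps2\ge\frac{\eps T}8 .
\]
Shrinking the body and the gradients by factors depending only on $d$ gives diameter and Lipschitz constant at most one, and path length at most $P$. The regret remains $\Omega(T\calE(q,P))$.
\end{proof}

\subsection{Consequences for budgets, projections, and curves}
\begin{corollary}[Budget for the optimal rate]\label{cor:target}
For $1\le P\le T$, dynamic regret $O(GD\sqrt{TP})$ requires $Q+1=\Omega(\calN(\sqrt{P/T},P))$. It is achieved with $\tO(\calN(\sqrt{P/T},P))$ calls, at most one per round. For constant $P$, this budget is $\widetilde\Theta(T^{1/2-2^{-d}})$.
\end{corollary}
\begin{proof}
Invert the two bounds of Theorem~\ref{thm:dyn}. In $\calN_j(\eps,1)$, the exponent of $1/\eps$ is $1+(m-j-2)/2^{j+1}$. Its minimum is $1-2^{-m}$, attained at $j=m-1$.
\end{proof}

\begin{corollary}[Projection oracles]\label{cor:proj}
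Theorem~\ref{thm:dyn} remains true when each call returns the Euclidean projection of a chosen point onto $K$.
\end{corollary}
\begin{proof}
A projection onto $K$ that belongs to $K_a$ is also the projection onto $K_a$. So Lemma~\ref{lem:caps} is unchanged.

The upper bound uses calls only to obtain \eqref{eq:call}. Query $v=\Pi_K(\tilde\nu/\tau)$, add $v$ to $K^-$, and intersect $K^+$ with the valid halfspace $\ip{\tilde\nu/\tau-v}{x-v}\le0$. Every $x\in K^+\subseteq\Ball$ then satisfies $\ip{\tilde\nu}{x-v}\le\tau\ip v{x-v}\le\tau/4$.
\end{proof}

\begin{corollary}[Unknown path length]\label{cor:unknown}
For $B=\infty$, one deterministic learner with $Q$ calls has dynamic regret $\tO\big(GD(\sqrt{TP}+T\calE(q,P))\big)$ simultaneously for all $1\le P\le T$.
\end{corollary}
\begin{proof}
Divide the budget equally among copies tuned to $P=\min\{2^i,T\}$, for $0\le i\le\lceil\log_2T\rceil$. As in \citet{zhang}, play their exponentially weighted average and give every copy the loss $\ip{g_t}\cdot$. The regret to each copy on these linear losses is $\tO(\sqrt T)$. Dividing the budget costs a polylogarithmic factor by \eqref{eq:elementary}. Rounding $P$ upward costs at most a factor of two.
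\end{proof}

\begin{corollary}[Convex hulls of curves]\label{cor:curve}
Let $\Gamma\subset\R^d$ be a curve of length at most one, and let $0<\eps\le1$. Some polytope contained in $\conv\Gamma$, with $O(\eps^{-1+2^{1-d}})$ vertices, is within Hausdorff distance $\eps$ of $\conv\Gamma$. This order is optimal in the worst case.
\end{corollary}
\begin{proof}
Assume $0\in\Gamma$ and put $K=\conv\Gamma$. In each chart, apply Lemma~\ref{lem:cells} to the projection of $\Gamma$ with $J=m$, $k=\tau^{-2^{-m}}$, and $M_j=O(1/(\rho_j\tau))$. This gives $O(\tau^{-1+2^{-m}})$ cells.

Cover each cell $y+E$ by $O(1)$ simplices inside $y+2E$. At each vertex of these simplices, choose a point of $K$ attaining the minimum in \eqref{eq:chart}. Let $A$ be the hull of all chosen points. In the corresponding chart, $\phi_A=\phi_K$ at these vertices. Convexity and flatness give $\phi_A\le\phi_K+2C_1\tau$ on the cells. By \eqref{eq:distance}, every point of $\Gamma$, and hence of $K$, is within $2C_1\tau$ of $A$. Take $\tau=\eps/(1+2C_1)$.

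For optimality, use the path of Lemma~\ref{lem:tour} with $P=1$. Its length is $O(1)$. An inscribed polytope within distance $\eps/(5\sqrt d)$ of its hull has a vertex in each of the disjoint caps $U_a$. There are at least $\eps^{-1+2^{-m}}$ caps. Rescaling by a constant finishes the proof.
\end{proof}

\section{Joint budgets for adaptive regret}
Adaptive regret asks for a guarantee on each interval separately. Its lower bound needs only one neglected phase, and there is no charge for travel between phases. This changes the exponent.

\begin{theorem}[Adaptive-regret characterization]\label{thm:ad}
For each $d\ge2$ there are $c_d,C_d>0$ such that, for all $T,Q,B$,
\[
 c_d\Big(\sqrt T+Tq^{-\frac{d+1}{d-1}}\Big)\le\frac{\mathcal R_{\rm ad}}{GD}
 \le C_d\Big(\sqrt T+Tq^{-\frac{d+1}{d-1}}\log^{C_d}(3T)\Big).
\]
In particular, adaptive regret $O(GD\sqrt T)$ takes $\widetilde\Theta(T^{1/2-1/(d+1)})$ calls. The learner is deterministic and makes at most one call per round. The same bounds hold for a projection oracle.
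\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix $1\le N\le\sqrt T$ and put $\eps=N^{-2/m}$. First make all of $\Ball$ $\eps$-resolved. By Proposition~\ref{prop:resolve} with $J=0$, this takes $\tO(N)$ calls. By \eqref{eq:surrogate}, every round then satisfies $\ell_t-\ip{r_t}u\le\eps$ for all $u\in K$.

Run \eqref{eq:ogd} with $\eta=T^{-1/2}$, in windows of $\lceil T/N\rceil$ rounds. In each window, run a selector on $\Ball$ with $V_I=\sum_{t\in I}\hat f_t$. Make each named point $(1/T)$-resolved, using the evaluation step of Proposition~\ref{prop:resolve} in every chart. A window uses $\tO(1)$ calls. By Lemma~\ref{lem:selector} and \eqref{eq:surrogate}, its sum of $\ell_t-\ip{r_t}u$ is at most $\tO(1)$ for every $u\in K$.

Any interval consists of at most $N$ complete windows and two partial ones. Schedule calls in discarded rounds as before. Lemma~\ref{lem:ogd} bounds adaptive regret by
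\[
 \sqrt T+2\eps\lceil T/N\rceil+AN\le\sqrt T+4TN^{-1-2/m}+AN,
\]
where $A=\tO(1)$, $A\ge1$, is also large enough that $AN$ bounds the calls. If $Q_*\ge A$, choose $N=\min\{Q_*/A,\ T^{m/(2m+4)}\}$. Then $AN=O(\sqrt T)$, and the stated bound follows. If $Q_*<A$, playing the origin suffices.

\emph{Lower bound.} The random-sign instance gives $\Omega(\sqrt T)$. For the oracle term, use the paraboloid construction with
\[
 s_1=\cdots=s_m=\eps^{-1/2}=\lceil q^{1/m}\rceil,
\]
so that $q\le|\calA|\le2^mq$. If $|\calA|>T$, the oracle term is $O(1)$ and there is nothing more to prove. Otherwise present each $F_a$ for $\lfloor T/|\calA|\rfloor$ rounds. Since $Q_*<|\calA|$, Lemma~\ref{lem:caps} shows that almost surely some phase has regret against $v_a$ at least
\[
 \frac\eps2\Big\lfloor\frac T{|\calA|}\Big\rfloor=\Omega(Tq^{-1-2/m}).
\]
Rescale by constants. The proof of Corollary~\ref{cor:proj} gives the assertion about projections.
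\end{proof}

\section{Conclusion}
In fixed dimension, the oracle cost of dynamic regret equals, up to logarithms, the largest number of disjoint boundary caps that a path of the allowed length can visit. A learner attains this count without knowing the body or observing the path. The count is the same for linear optimization and projection, and one call per round imposes no further loss in the rate. Two questions remain open: removing the logarithmic factors from the online upper bounds, and obtaining a characterization that is uniform when the dimension grows with the horizon.

\end{document}
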